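# An Exact Condition for the Existence and Uniqueness of a Voltage-Stable Equilibrium in Consensus-Based DC Microgrids with ZIP Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the equilibria of connected DC microgrids under consensus-based current sharing and voltage balancing. An equilibrium is called voltage-stable if the incremental conductance matrix is positive definite along the balancing hyperplane. For ZIP (constant impedance, current, and power) loads with nonnegative Z and P parts, we prove that at most one such equilibrium has positive voltages, and that a convex program gives a necessary and sufficient condition for its existence. In contrast, deciding whether any equilibrium with positive voltages exists is NP-hard, although one always does when every node has a P load. The exact condition extends to exponential loads with exponents in $(-\infty,1]\cup[2,3]$, and this range cannot be enlarged. For ZIP loads, we also give explicit gains and communication weights, independent of the I and P loads, under which an equilibrium of the full dynamic model is exponentially stable if and only if it is voltage-stable.

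## I. INTRODUCTION

DC microgrids (DCmGs) connect distributed generation units (DGUs) and loads through DC lines. In islanded operation, a primary control layer regulates the voltage at each point of coupling (PC). A secondary layer shifts the references so that the DGU currents are proportional to their ratings (current sharing) and a weighted average of the voltages keeps its nominal value (voltage balancing). The individual voltages must then solve nonlinear power-flow equations on a hyperplane.

Nahata and Ferrari-Trecate [1] posed this problem for DCmGs with Buck converters, dynamic lines, and ZIP loads. Their main theorem adapts the contraction argument of [3] to give a sufficient condition for a solution that is unique in a high-voltage region. Their stability theorem further requires the Z load to dominate the P load at every node, which excludes pure P loads. The extension [2] to exponential (E) loads keeps the same existence theorem for ZIP loads, and assumes solvability for other exponents. For related controllers, a single load bus is analyzed in [4], the line conductances are used to weaken a sufficient load condition in [5], and further sufficient certificates appear in [6]–[8].

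Exact solvability results are known for grids with fixed source voltages [9], [10]. In the setting of [10], the feasible demands form a convex set, and each admits a unique semi-stable operating point. These results rest on a monotonicity that voltage balancing destroys, since lowering one voltage now raises another. Closest to our method is the work of Dvijotham, Low, and Chertkov [11], who solve lossless AC power flows by minimizing an energy function over a set on which it is convex. For meshed networks, their set is only known to be an inner approximation of the domain of convexity. We know of no exact condition or global uniqueness theorem for the problem of [1], [2].

### A. Paper Contributions

This paper makes three contributions. First, we replace the sufficient condition of [1], [2] by a necessary and sufficient condition for the existence of a voltage-stable solution, and prove that this solution is unique in the entire positive orthant (Theorem 1). The result covers all connected topologies, and loads with nonnegative Z and E coefficients and exponents in $(-\infty,1]\cup[2,3]$. It follows the scheme of [11]. The new ingredient is that the whole set on which the constrained Hessian is positive semidefinite is convex. A closed-form test for ZIP loads (Corollary 1) also corrects and strengthens the one in [1], [2].

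Second, we show that two restrictions of Theorem 1 are needed. Any further exponent destroys uniqueness (Proposition 1), and dropping voltage stability makes the existence question NP-hard (Proposition 2).

Third, we show that voltage stability is the exact limit of the controller of [1], [2] with the tuning $k_{4,i}=k_{1,i}-1$ (Theorem 2). No primary gains from the set considered in [1] make any other equilibrium exponentially stable. For ZIP loads, one explicit design with fast primary loops and small communication weights stabilizes the voltage-stable equilibrium whenever it exists.

Section II recalls the model. Section III contains the results and their proofs, Section IV gives two examples, and Section V concludes.

### B. Preliminaries and notation

*Vectors and matrices:* For $x\in\mathbb R^n$, $[x]$ is the diagonal matrix with diagonal $x$, and $|x|$ is the Euclidean norm. Vector inequalities are entrywise, and $\mathbf 1$ is the vector of ones. For matrices, $\|\cdot\|_\infty$ is the induced norm. Given a subspace $\mathcal T$, we write $H\succ_{\mathcal T}0$ if $x^THx>0$ for all nonzero $x\in\mathcal T$, and define $H\succeq_{\mathcal T}0$ likewise.

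*Linear systems:* We use two standard facts about a linear system with a Hurwitz state matrix. Its zero-state $L_2$ gain on any interval $[0,\tau]$ is at most the peak of its frequency response. Its state tends to zero if its input is square integrable.

## II. DCMG MODEL AND PRIMARY VOLTAGE CONTROL

We use the model of [1], with the sign convention and the loads of [2].

*Power lines:* The electric network is a connected graph with node set $\mathcal D=\{1,\dots,N\}$, $N\ge2$, and incidence matrix $B$. The PC voltages $V$ and line currents $I$ satisfy
$$L\dot I=-RI+B^TV,\tag{1}$$
where $R$ and $L$ are diagonal with entries $R_l,L_l>0$. Let $\mathcal L_e=BR^{-1}B^T$ and $\nu_i=\sum_l2/R_l$, where the sum runs over the lines at node $i$. Since $(x_i-x_j)^2\le2x_i^2+2x_j^2$, one has $\mathcal L_e\preceq[\nu]$.

*DGUs and primary regulators:* With filter parameters $C_i,L_{ti},R_{ti}>0$, DGU $i$ obeys
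$$\begin{aligned}
C_i\dot V_i&=I_{ti}-I_{Li}(V_i)-(BI)_i,\\
L_{ti}\dot I_{ti}&=(k_{1,i}-1)V_i+(k_{2,i}-R_{ti})I_{ti}+k_{3,i}v_i+k_{4,i}\omega_i,\\
\dot v_i&=V_{ref,i}-V_i-\omega_i.
\end{aligned}\tag{2}$$
Here $I_{ti}$ is the filter current, $v_i$ an integrator state, $V_{ref,i}>0$ the reference, and $\omega_i$ the secondary input. We assume $k_{3,i}\neq0$.

*Loads:* For $V_i>0$, the load current is
$$I_{Li}(V_i)=Y_iV_i+\bar I_{Li}+P_iV_i^{r_i-1},\qquad Y_i,P_i\ge0,\quad \bar I_{Li}\in\mathbb R.\tag{3}$$
ZIP loads correspond to $r_i=0$. The incremental conductance is $g_i(V_i)=Y_i+(r_i-1)P_iV_i^{r_i-2}$.

**Assumption 1.** Every exponent $r_i$ lies in $(-\infty,1]\cup[2,3]$.

Let $\mathcal P=\{i:P_i>0,\ r_i<1\}$. For $i\in\mathcal P$, the function $g_i$ is strictly concave and less than $Y_i$, with $g_i\to-\infty$ and $I_{Li}\to+\infty$ as $V_i\to0$. For $i\notin\mathcal P$, Assumption 1 makes $g_i$ concave, nonnegative, and continuous on $[0,\infty)$.

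## III. SECONDARY CONTROL IN DCMGS

### A. Problem formulation

Let $s>0$ be the vector of rated currents, and set
$$c=s^TV_{ref},\qquad \mathcal T=\{x:s^Tx=0\},\qquad \mathcal S=\{V>0:s^TV=c\}.$$
As the network is connected and $\mathbf 1\notin\mathcal T$, one has $\mathcal L_e\succ_{\mathcal T}0$.

**Definition 1 (Current sharing and voltage balancing [1]).** Currents are shared if $I_t=\epsilon s$ for some $\epsilon\in\mathbb R$. Voltages are balanced if $s^TV=c$.

### B. Consensus-based secondary control

Let $\mathcal L_c$ be the Laplacian of a connected undirected communication graph with weights $a_{ij}\ge0$. The secondary layer of [1] is
$$\dot\Omega=\mathcal L_c[s]^{-1}I_t,\qquad \omega=[s]^{-1}\mathcal L_c\Omega.$$
The sum $\mathbf 1^T\Omega$ is constant and affects no other variable. We therefore replace $\Omega$ by the shifted reference $U=V_{ref}-\omega$, which satisfies
$$\dot U=-KI_t,\qquad s^TU=c,\qquad K=[s]^{-1}\mathcal L_c^2[s]^{-1}.\tag{4}$$
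The matrix $K\succeq0$ has kernel $\mathbb Rs$ and range $\mathcal T$. The closed-loop system is (1)–(4), with state $X=(V,I_t,v,I,U)$ restricted to $s^TU=c$.

### C. Analysis of Equilibria

**Lemma 1 (Steady states; cf. [1, Lemma 1]).** The equilibria with $V>0$ are in one-to-one correspondence with the *voltage solutions*, that is, the vectors $V\in\mathcal S$ such that
$$\mathcal L_eV+I_L(V)=\epsilon s\quad\text{for some }\epsilon\in\mathbb R.\tag{5}$$
Each of these equilibria meets both objectives of Definition 1.

*Proof.* The conditions $\dot v=0$, $\dot U=0$, and $\dot I=0$ read $U=V$, $I_t=\epsilon s$, and $I=R^{-1}B^TV$. Given these, $\dot V=0$ is (5), and $\dot I_t=0$ determines $v$ uniquely. ∎

The voltage solutions are the critical points on $\mathcal S$ of the classical co-content [13]
$$F(V)=\tfrac12V^T\mathcal L_eV+\sum_i\int_1^{V_i}I_{Li}(z)\,dz,$$
whose Hessian is $H(V)=\mathcal L_e+[g(V)]$.

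**Definition 2 (Voltage stability).** A voltage solution $V$ is voltage-stable if $H(V)\succ_{\mathcal T}0$.

Theorem 2 will justify the name. Note that $H(V)$ need not be positive definite on $\mathbb R^N$, and never is for pure P loads. For ZIP loads, let $A=\mathcal L_e+[Y]$. Voltage stability then means $\sigma(V)<1$, where
$$\sigma(V)=\max_{x\in\mathcal T\setminus\{0\}}\frac{\sum_iP_ix_i^2/V_i^2}{x^TAx}.$$
Finally, with $\bar{\mathcal S}$ the closure of $\mathcal S$, define
$$\mathcal K=\{V\in\bar{\mathcal S}:\ V_i>0\text{ for }i\in\mathcal P,\ \ H(V)\succeq_{\mathcal T}0\}.$$

**Theorem 1 (Existence and uniqueness of a voltage-stable solution).** Under Assumption 1, the following statements hold.

1) The set $\mathcal K$ is compact and convex, and $F$ is strictly convex on it. If $\mathcal K\ne\emptyset$, let
$$\hat V=\arg\min_{V\in\mathcal K}F(V).\tag{6}$$
A voltage-stable solution exists if and only if
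$$\mathcal K\neq\emptyset,\qquad \hat V>0,\qquad H(\hat V)\succ_{\mathcal T}0.\tag{7}$$

2) If (7) holds, then $\hat V$ is the only voltage-stable solution, and every other voltage solution $V$ satisfies $(V-\hat V)^TH(V)(V-\hat V)<0$. For ZIP loads, it also satisfies $V_i\le\sigma(\hat V)\hat V_i$ for some $i\in\mathcal P$.

3) If $\mathcal P=\mathcal D$, a voltage solution exists for all values of the parameters. If $\mathcal P\ne\mathcal D$ and $i\in\mathcal P$, none exists once $P_i$ is large enough, the other data being fixed.

*Proof.* *Statement 1.* For each $x$, the map $V\mapsto x^TH(V)x$ is concave, so $\mathcal K$ is convex. Let $V\in\mathcal K$ and $i\neq j$. Test $H(V)$ on the vector of $\mathcal T$ whose only nonzero entries are $x_i=1$ and $x_j=-s_i/s_j$. Using $\mathcal L_e\preceq[\nu]$, we obtain
$$-g_i(V_i)\le\nu_i+(s_i/s_j)^2\big(\nu_j+g_j(V_j)\big).\tag{8}$$
The right-hand side is bounded above because $V_j\le c/s_j$. For $i\in\mathcal P$, the voltage $V_i$ is therefore bounded away from zero on $\mathcal K$. Hence $\mathcal K$ is compact, and $F$ is continuous on it.

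Take $W\in\mathcal K$ and $V\in\mathcal K\cup\mathcal S$ with $d=V-W\ne0$, and let $\phi(t)=F(W+td)$ on $[0,1]$. Then
$$\phi''(t)=d^T\mathcal L_ed+\sum_id_i^2g_i(W_i+td_i),\qquad\phi''(0)\ge0.$$
If $d_i\neq0$ for some $i\in\mathcal P$, then $\phi''$ is strictly concave. Otherwise $\phi''\ge d^T\mathcal L_ed>0$. In both cases,
$$\phi''(1)\ge0\quad\Longrightarrow\quad\phi''>0\text{ on }(0,1).\tag{9}$$
Taking $V\in\mathcal K$ proves strict convexity.

If $W$ is a voltage-stable solution, then $W\in\mathcal K$ and $\phi'(0)=\epsilon s^Td=0$ for every $V\in\mathcal K$. Thus $W=\hat V$, and (7) holds. Conversely, under (7), the set $\mathcal K$ contains a neighborhood of $\hat V$ in $\mathcal S$. So $\hat V$ is a critical point of $F$ on $\mathcal S$, and it is voltage-stable.

*Statement 2.* Uniqueness was just shown. Let $V\ne\hat V$ be a voltage solution and take $W=\hat V$. Then $\phi'(0)=\phi'(1)=0$, so (9) forces $\phi''(1)<0$. For ZIP loads, $\phi'(1)-\phi'(0)=0$ reads
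$$d^TAd=\sum_i\frac{P_id_i^2}{V_i\hat V_i}.$$
Both sides are positive, so $\sigma=\sigma(\hat V)>0$. If $V_i>\sigma\hat V_i$ for all $i\in\mathcal P$, the right-hand side would be less than $\sigma^{-1}\sum_iP_id_i^2/\hat V_i^2\le d^TAd$, a contradiction.

*Statement 3.* Let $\mathcal P=\mathcal D$. The function $F$ extends continuously to $\bar{\mathcal S}$ with values in $[-\infty,\infty)$, so it attains a finite maximum at some $W$. Suppose that $W\notin\mathcal S$, and set $V(t)=W+t(V_{ref}-W)$. Then
$$\frac{d}{dt}F(V(t))=\sum_i\big(\mathcal L_eV(t)+I_L(V(t))\big)_i\,(V_{ref,i}-W_i).$$
As $t\downarrow0$, the terms with $W_i=0$ tend to $+\infty$ and the others stay bounded. This contradicts maximality. Hence $W\in\mathcal S$, and $W$ is a critical point.

Now let $i\in\mathcal P$ and $j\notin\mathcal P$. Since $\mathcal S$ is bounded, row $j$ of (5) bounds $\epsilon$ independently of $P_i$. Row $i$ gives $\epsilon s_i\ge(\mathcal L_eV)_i+\bar I_{Li}+P_i(c/s_i)^{r_i-1}$, which fails for large $P_i$. ∎

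**Remark 1 (Use of the theorem).** Program (6) needs no initial guess of the operating point. For ZIP loads, its matrix constraint can be written as the linear matrix inequality $A-[z]\succeq_{\mathcal T}0$, together with the convex constraints $z_i\ge P_i/V_i^2$ for $i\in\mathcal P$ and $z_i=0$ otherwise. When $\mathcal P=\mathcal D$, statement 3 proves the solvability assumed in [2, Assumption III.1]. Overloading such a DCmG can remove its voltage-stable equilibrium, but never all of its equilibria.

We next give a closed-form test for ZIP loads. Let the columns of $Q$ form a basis of $\mathcal T$, and set
$$\Gamma=Q(Q^TAQ)^{-1}Q^T,\qquad V^*=V_{ref}-\Gamma(AV_{ref}+\bar I_L).$$
Thus $\Gamma b$ is the unique $x\in\mathcal T$ with $Ax-b\in\mathbb Rs$. A vector $V>0$ is a voltage solution if and only if $V=V^*-\Gamma[V]^{-1}P$. For $V^*>0$, the critical power matrix of [1] is $P_{cri}=4[V^*]^{-1}\Gamma[V^*]^{-1}$. Define
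$$\Delta=\|P_{cri}P\|_\infty,\qquad\hat\Delta=\|P_{cri}[P]\|_\infty\ge\Delta.$$
The fixed-point method below is that of [3]. The idea of combining a vector norm with a matrix norm appears for AC networks in [12].

**Corollary 1 (Closed-form test).** Consider ZIP loads with $V^*>0$ and
$$\sqrt\Delta+\sqrt{\hat\Delta}<2.\tag{10}$$
Then $4\delta(1-\delta)=(1-\delta)\Delta+\delta\hat\Delta$ has roots $0\le\delta_-<\delta_+\le1$. Condition (7) holds, and $(1-\delta_-)V^*\le\hat V\le(1+\delta_-)V^*$. No other voltage solution satisfies $V>(1-\delta_+)V^*$.

*Proof.* Put $\xi=\Delta/4$ and $\eta=\hat\Delta/4$. The equation is $\delta^2-(1+\xi-\eta)\delta+\xi=0$, and (10) gives $1+\xi-\eta>2\sqrt\xi$. The roots are therefore distinct and nonnegative. They are at most one, since the numbers $1-\delta_\pm$ have product $\eta$ and sum $1-\xi+\eta>0$.

With $x=[V^*]^{-1}V-\mathbf 1$ and $M=P_{cri}[P]/4$, the voltage solutions are the fixed points $x>-\mathbf 1$ of
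$$x\mapsto-M\mathbf 1+M[\mathbf 1+x]^{-1}x.$$
This map preserves the box $\|x\|_\infty\le\delta_-$, because $\xi+\eta\delta_-/(1-\delta_-)=\delta_-$. Brouwer's theorem gives a solution $V$ in the box. The number $\sigma(V)$ is the spectral radius of $\Gamma[P][V]^{-2}$, which is similar to $M[\mathbf 1+x]^{-2}$. Hence
$$\sigma(V)\le\frac{\eta}{(1-\delta_-)^2}=\frac{1-\delta_+}{1-\delta_-}<1,$$
and $V=\hat V$ by Theorem 1.

A fixed point $x'>-\delta_+\mathbf 1$ satisfies $x-x'=M[\mathbf 1+x]^{-1}[\mathbf 1+x']^{-1}(x-x')$. Since $(1+x_i)(1+x_i')>\eta=\|M\|_\infty$ for all $i$, we get $x'=x$. ∎

**Remark 2 (Relation to [1], [2]).** Theorem 1 of [1] and Theorem III.1 of [2] state the box and the exclusion region with $\Delta$ in place of $\hat\Delta$. The argument of [3] uses a matrix with entries of one sign, for which the two norms agree. Here $\Gamma s=0$, so the signs are mixed, and Section IV shows that the exclusion claim fails as printed. It becomes correct if $\Delta$ is replaced by $\hat\Delta$ throughout. Corollary 1 contains this corrected statement, since $\Delta\le\hat\Delta$.

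The next two results show why Theorem 1 is restricted as it is. Their constructions use I loads of either sign. These can be made nonnegative by adding a multiple of $s$ to $\bar I_L$, which only shifts $\epsilon$.

**Proposition 1 (Assumption 1 is sharp).** For every $r\in(1,2)\cup(3,\infty)$, some three-node DCmG with one E load of exponent $r$, one P load, and I loads has two voltage-stable solutions.

*Proof.* Take the path 1–2–3 with conductances $G_1$ and $G_2$, ratings $s=\mathbf 1$, and $c=2W+1$ for a large number $W$. Node 1 has the E load $V_1^{r-1}$. If $r<2$, place a P load $p$ at node 2 and set $\mu=1/W$. If $r>3$, place it at node 3 and set $\mu=-2/W$. Let $\bar I_{L1}=-\bar I_{L2}=G_1(W-1)$.

In the coordinates $t=V_1-1$ and $y=V_2-V_1-W+1$ on $\mathcal S$, one has $F=\frac12G_1y^2+F_0(t,y)$ up to a constant, with $F_0$ independent of $G_1$. On $y=0$, we have $V=(1+t,W+t,W-2t)$ and
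$$\phi(t):=F_0(t,0)=\tfrac92G_2t^2+\tfrac1r(1+t)^r+p\log(1+\mu t)-2\bar I_{L3}t+\text{const}.$$
Choose $p=-(r-1)(r-2)/(2\mu^3)>0$, so that $\phi'''(0)=0$. Fix $W$ so large that
$$\phi''''(0)=(r-1)(r-2)(r-3+3\mu)>0,\qquad p\mu^2>r-1.$$
Choose $\bar I_{L3}$ so that $\phi'(0)=0$, and let $9G_2=p\mu^2-(r-1)-\eta$ with $\eta>0$ small. Then
$$\phi'(t)=-\eta t+\tfrac16\phi''''(0)t^3+O(t^4),$$
where only the first term depends on $\eta$. For small $\eta$, this function has two zeros $t_-<0<t_+$ with $\phi''(t_\pm)>0$.

The critical points of $F$ solve $\partial_tF_0=0$ and $y+G_1^{-1}\partial_yF_0=0$. The implicit function theorem at $G_1^{-1}=0$ gives solutions near both points $(t_\pm,0)$ for large $G_1$. Their Hessians have diagonal entries $\phi''(t_\pm)+o(1)$ and $G_1+O(1)$, and bounded off-diagonal entries. Both are positive definite for large $G_1$. ∎

**Proposition 2 (Solvability without stability).** Deciding whether a voltage solution exists is NP-hard for ZIP loads with rational data.

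A hardness result for AC power flow, with a different construction, is given in [14].

*Proof.* We reduce from vertex cover [15], which remains NP-hard for connected graphs. Given such a graph on the vertices $1,\dots,n$ and an integer $0\le k\le n$, build a DCmG whose lines all have conductance $\delta$:

- Each vertex $i$ is a node with rating $1$ and load $V_i-3+2/V_i$.
- Each edge $\{i,j\}$ is a node with rating $\delta$ and constant load current $5\delta/2$, joined to $i$ and $j$.
- An unloaded node $0$ with rating $1$ is joined to node $1$.

Choose a uniform reference with $c=n+k+\frac12$. Let $\delta=1/(\Lambda n^3)$, where $\Lambda$ is a large absolute integer. Row $0$ of (5) gives $\epsilon=\delta(V_0-V_1)$. The other rows and the balancing constraint read
$$\begin{aligned}
V_i+2/V_i-3&=\epsilon-(\mathcal L_eV)_i,\\
V_{ij}&=\tfrac12(V_i+V_j+\epsilon)-\tfrac54,\\
V_0&=c-\textstyle\sum_{i=1}^nV_i-\delta\sum_{\{i,j\}}V_{ij}.
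\end{aligned}\tag{11}$$
To each choice of $\chi_1,\dots,\chi_n\in\{1,2\}$, associate
$$\chi_{ij}=\tfrac12(\chi_i+\chi_j)-\tfrac54,\qquad\chi_0=k+\tfrac12-\#\{i\ge1:\chi_i=2\}.$$
All entries of $\chi$ have modulus at least $1/4$. Moreover, $\chi>0$ exactly when the vertices with $\chi_i=2$ form a cover of size at most $k$.

Let $V$ be a voltage solution. Then $V_0,\dots,V_n\le c$, so $\epsilon=O(\delta n)$ and $V_{ij}=O(n)$, with absolute constants. The right-hand side of the first equation in (11) is thus $O(\delta n^2)$, and $V_i$ lies within $O(\delta n^2)$ of some $\chi_i\in\{1,2\}$. The other two equations give $\|V-\chi\|_\infty=O(\delta n^3)\le1/8$. Hence $\chi>0$.

Conversely, let $\chi>0$ and $\|V-\chi\|_\infty\le1/8$. Evaluate $\epsilon$ and the first right-hand side of (11) at $V$, and let $V_i'$ be the root near $\chi_i$ of the resulting equation. Compute $V_{ij}'$ and then $V_0'$ from the other two equations, using the new voltages. By the same estimates, the continuous map $V\mapsto V'$ preserves the box. A Brouwer fixed point is a voltage solution. ∎

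### D. Stability of the DCmG network

We now relate Definition 2 to the closed-loop dynamics. Fix a common constant $T\ge\max_lL_l/R_l$ and numbers $\bar Y_i\ge Y_i$, and set $h_i=\nu_i+\bar Y_i$. Each DGU $i$ picks one neighbor $j$ and two numbers
$$m_i\ge\max\{C_i/T,\ 2h_i+(s_i/s_j)^2h_j\},\qquad\rho_i\ge4m_i/C_i.\tag{12}$$
Its gains are
$$\begin{gathered}
k_{1,i}=1-3\rho_i^2C_iL_{ti},\qquad k_{2,i}=R_{ti}-3\rho_iL_{ti},\\
k_{3,i}=\rho_i^3C_iL_{ti},\qquad k_{1,i}-1\le k_{4,i}\le0.
\end{gathered}\tag{13}$$
With $\bar a_i=\sum_ja_{ij}$, the communication weights must satisfy
$$12\,T\,m_i\sum_ja_{ij}(\bar a_i+\bar a_j)\le s_i^2.\tag{14}$$
Any connected communication graph meets (14) after its weights are scaled down. The primary gains lie in the set $\mathcal Z_{[i]}$ of [1], and the choice $k_{4,i}=k_{1,i}$ of [1] is allowed once $3\rho_i^2C_iL_{ti}\ge1$. The choice $k_{4,i}=k_{1,i}-1$ (cf. [2]) makes $\omega_i$ enter the last two equations of (2) as an offset of $V_i$.

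**Theorem 2 (Exact stability condition).** Consider loads (3) with arbitrary exponents. In statements 1 and 2, let $\bar X$ be an equilibrium with voltages $\bar V>0$.

1) Let $k_{1,i}<1$, $k_{2,i}<R_{ti}$, $k_{3,i}>0$, and $k_{4,i}=k_{1,i}-1$ for all $i$, with arbitrary communication weights. If $\bar V$ is not voltage-stable, then $\bar X$ is not exponentially stable. If $x^TH(\bar V)x<0$ for some $x\in\mathcal T$, then $\bar X$ is unstable.

2) Let (12)–(14) hold, and let $g_i(\bar V_i)\le\bar Y_i$ for all $i$, which is automatic when $r_i\le1$. If $\bar V$ is voltage-stable, then $\bar X$ is locally exponentially stable.

3) Let (12)–(14) hold with ZIP loads, and set $\underline V_i=\sqrt{P_i/(m_i-\nu_i)}$. Every trajectory with $V(t)\ge\underline V$ for all $t\ge0$ is bounded and approaches the set of equilibria.

The proof uses the following lemma. It is a quantitative form of the low-gain principle for integral control [16], obtained by a small-gain estimate.

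**Lemma 2 (Convergence for Lipschitz loads).** Let (12)–(14) hold. Replace the loads by $C^1$ functions $\varphi_i:\mathbb R\to\mathbb R$ with $|\varphi_i'|\le m_i-\nu_i$. Suppose that
$$\Phi(U)=\tfrac12U^T\mathcal L_eU+\sum_i\int_0^{U_i}\varphi_i(z)\,dz$$
tends to $+\infty$ as $|U|\to\infty$ with $s^TU=c$. Then every trajectory is bounded and approaches the set of equilibria.

*Proof.* The vector field is $C^1$ and globally Lipschitz, so trajectories are $C^2$ and exist for all $t\ge0$. Set
$$e=V-U,\quad y=\dot V,\quad u=\dot U,\quad q=\dot I_t,\quad J=\dot I,\quad w=-[\varphi'(V)]y-BJ.$$
For $\tau>0$, define the dual norms
$$\|x\|^2=\int_0^\tau\sum_im_ix_i^2\,dt,\qquad\|x\|_*^2=\int_0^\tau\sum_i\frac{x_i^2}{m_i}\,dt.$$
Integrals below run over $[0,\tau]$, and $O(1)$ denotes a constant independent of $\tau$.

*Lines and loads.* From $L\dot J=-RJ+B^Ty$, line $l$ has $L_2$ gain $1/R_l$. Hence
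$$\Big(\int J^TRJ\Big)^{1/2}\le\Big(\int y^T\mathcal L_ey\Big)^{1/2}+O(1).\tag{15}$$
For every $x\in\mathbb R^N$,
$$|x^Tw|\le\sum_i(m_i-\nu_i)|x_iy_i|+(x^T\mathcal L_ex)^{1/2}(J^TRJ)^{1/2}.$$
By (15), $\mathcal L_e\preceq[\nu]$, and the Cauchy–Schwarz inequality, every signal $x$ satisfies $|\int x^Tw|\le\|x\|(\|y\|+O(1))$, with a constant independent of $x$. Therefore
$$\|w\|_*\le\|y\|+O(1).\tag{16}$$

*Primary loops.* Write $k_{4,i}=-\theta_i\rho_i^2C_iL_{ti}$, so that $0\le\theta_i\le3$. Differentiating (2) gives
$$\dot e_i=y_i-u_i,\qquad C_i\dot y_i=q_i+w_i,\qquad\dot q_i=-3\rho_iq_i-\rho_i^2C_i(3y_i+\rho_ie_i-\theta_iu_i).$$
This linear system has characteristic polynomial $(\lambda+\rho_i)^3$. With $z=\lambda/\rho_i$, its transfer functions are given by
$$\begin{aligned}
y_i&=\frac{z(z+3)}{(z+1)^3}\,\frac{w_i}{\rho_iC_i}+\frac{\theta_iz+1}{(z+1)^3}\,u_i,\\
\rho_ie_i&=\frac{z+3}{(z+1)^3}\,\frac{w_i}{\rho_iC_i}-\frac{z^2+3z+3-\theta_i}{(z+1)^3}\,u_i.
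\end{aligned}$$
Let $z$ be imaginary and $b=|z|^2$. The numerators in the first row have squared modulus at most $1+9b+b^2$. This is at most $\frac{16}9(1+b)^3$, because $7-33b+39b^2>0$. Those in the second row have squared modulus at most $9+9b+b^2\le9(1+b)^3$. The gains in the two rows are thus at most $4/3$ and $3$.

By (12), $\rho_iC_i\ge4m_i$ and $\rho_i\ge4/T$. Combining the nodes with Minkowski's inequality gives
$$\|y\|\le\tfrac43\big(\tfrac14\|w\|_*+\|u\|\big)+O(1),\qquad\|e\|\le\tfrac{3T}4\big(\tfrac14\|w\|_*+\|u\|\big)+O(1).$$
Together with (16), these yield
$$\|y\|\le2\|u\|+O(1),\qquad\|e\|\le\tfrac98T\|u\|+O(1).\tag{17}$$

*Secondary layer.* By the Cauchy–Schwarz inequality and (14),
$$|\mathcal L_cx|^2\le\sum_{i,j}\bar a_ia_{ij}(x_i-x_j)^2\le2\sum_ix_i^2\sum_ja_{ij}(\bar a_i+\bar a_j)\le\frac1{6T}\sum_i\frac{s_i^2x_i^2}{m_i}.$$
Hence $\mathcal L_c[s]^{-1}[m]^{1/2}$ and its transpose have squared norm at most $1/(6T)$. With $\zeta=\mathcal L_c[s]^{-1}I_t$, one has $u=-[s]^{-1}\mathcal L_c\zeta$, and so
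$$u^TI_t=-|\zeta|^2\le-6T\sum_im_iu_i^2.\tag{18}$$

*Decrease of the co-content.* Equations (1) and (2) give
$$I_t-\nabla\Phi(U)=[C]y+\big(\varphi(V)-\varphi(U)+\mathcal L_ee\big)-BR^{-1}LJ.$$
Multiply by $u^T$ and integrate. The three terms are bounded in modulus by $T\|u\|\|y\|$, $\|u\|\|e\|$, and $T\|u\|(\|y\|+O(1))$. The first bound uses $C_i\le Tm_i$, the second uses $|\varphi_i'|+\nu_i\le m_i$, and the third uses $L_l\le TR_l$ and (15). By (17), their sum is at most $\frac{41}8T\|u\|^2+O(1)\|u\|$. With (18), we obtain
$$\Phi(U(\tau))+\tfrac78T\|u\|^2\le\Phi(U(0))+O(1)\|u\|.$$

Since $\Phi$ is bounded below on $s^TU=c$, the signal $u$ is square integrable on $[0,\infty)$. Then $\Phi(U)$ is bounded, and so is $U$. By (16) and (17), $y$ and $w$ are square integrable, so the states $e,y,q,J$ tend to zero. The identity $V=U+e$ and equations (1), (2) show in turn that $V$, $I$, $I_t$, and $v$ are bounded. Since $\dot u=-Kq$ is bounded, Barbalat's lemma gives $u\to0$. Thus $X$ is bounded and $\dot X=(y,q,-e,J,u)\to0$, so every limit point is an equilibrium. ∎

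*Proof of Theorem 2.* *Statement 1.* We look for an eigenvalue $\lambda>0$ of the linearization, and denote deviations by the same symbols as the states. Define
$$Z(\lambda)=\frac K\lambda+\operatorname{diag}\left(\frac{\lambda(\lambda L_{ti}+R_{ti}-k_{2,i})}{(1-k_{1,i})\lambda+k_{3,i}}\right)\succ0.$$
Given $V$, the choices
$$I_t=-Z(\lambda)^{-1}V,\quad U=-KI_t/\lambda\in\mathcal T,\quad v=(U-V)/\lambda,\quad I=(R+\lambda L)^{-1}B^TV$$
satisfy all the eigenvector equations except the one for $V$. That one reads $\mathcal M(\lambda)V=0$, with the symmetric matrix
$$\mathcal M(\lambda)=\lambda[C]+[g(\bar V)]+B(R+\lambda L)^{-1}B^T+Z(\lambda)^{-1}.$$
This matrix is positive definite for large $\lambda$.

Let $x\in\mathcal T$ satisfy $x^TH(\bar V)x<0$, and write $x=Kx_0$. As $Z(\lambda)\succeq K/\lambda$,
$$0\le x^TZ(\lambda)^{-1}x=\max_p\big(2p^TKx_0-p^TZ(\lambda)p\big)\le\lambda\,x_0^TKx_0.$$
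Thus $x^T\mathcal M(\lambda)x\to x^TH(\bar V)x<0$ as $\lambda\downarrow0$. By continuity, the least eigenvalue of $\mathcal M(\lambda)$ vanishes at some $\lambda>0$. The linearization then has a positive eigenvalue, and $\bar X$ is unstable.

In the remaining case, $H(\bar V)$ is positive semidefinite but singular on $\mathcal T$. Some nonzero $x\in\mathcal T$ then has $H(\bar V)x\in\mathbb Rs$. The construction in Lemma 1 turns $x$ into a nonzero equilibrium of the linearization, which excludes exponential stability.

*Statement 2.* The linearization at $\bar X$ is the closed loop with the affine loads
$$\varphi_i(z)=I_{Li}(\bar V_i)+g_i(\bar V_i)(z-\bar V_i).$$
Inequality (8) uses only $H(\bar V)\succeq_{\mathcal T}0$. Together with (12) and $g_i(\bar V_i)\le\bar Y_i$, it gives $|\varphi_i'|\le m_i-\nu_i$. The function $\Phi$ is quadratic with Hessian $H(\bar V)\succ_{\mathcal T}0$. So Lemma 2 applies, and $\bar X$ is the only equilibrium of the linearization. All its trajectories converge to $\bar X$, hence its state matrix is Hurwitz.

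*Statement 3.* If $P_i>0$, replace the term $P_i/z$ for $z<\underline V_i$ by $(P_i/\underline V_i)\big(2-\exp(z/\underline V_i-1)\big)$. The new P term is $C^1$ and bounded on $\mathbb R$, with slope in $[-(m_i-\nu_i),0]$. As $0\le Y_i\le m_i-\nu_i$, the modified loads meet the slope bound of Lemma 2. Moreover, $\Phi(U)=\frac12U^TAU+O(|U|)$ with $A\succ_{\mathcal T}0$. The modification changes neither the given trajectory nor the equilibria with $V\ge\underline V$, so Lemma 2 gives the claim. ∎

**Remark 3 (Scope of the design).** For ZIP loads, (12)–(14) involve neither $P$, $\bar I_L$, nor $V_{ref}$. With $k_{4,i}=k_{1,i}-1$, one fixed controller therefore yields an exponentially stable equilibrium with positive voltages exactly when (7) holds. All other equilibria with positive voltages are then unstable. The condition $P_i<Y_i\bar V_i^2$ of [1] implies voltage stability, so the design covers every loading covered there. In exchange, it requires fast primary loops, small communication weights, data from neighbors, and the shared constant $T$. We do not claim that voltage stability suffices for all the gains allowed in [1].

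## IV. EXAMPLES

Both examples have two DGUs, one line with $R=1$, and ZIP loads with $\bar I_L=0$.

*Comparison with earlier conditions:* Let $s=V_{ref}=\mathbf 1$, $Y_1=Y_2=y\ge0$, and $P_1=P_2=p>0$. Then (5) reduces to
$$(V_1-V_2)\Big(2+y-\frac p{V_1V_2}\Big)=0,\qquad V_1+V_2=2.$$
The solution $V^*=\mathbf 1$ is voltage-stable exactly when $p<2+y$. Here $\Delta=0$ and $\hat\Delta=4p/(2+y)$, so (10) attains this limit. The corrected existence condition of [1], namely $\hat\Delta<1$, reaches a quarter of it. The stability condition of [1] requires $p<y$, which is impossible without Z loads.

Since $\Delta=0$, Theorem 1 of [1] as printed would make $V^*$ the only positive solution. For $p<2+y$, however, there are two others, $(1\pm x,1\mp x)$ with $x^2=1-p/(2+y)$.

*Loss of stability under load reduction:* Let $s=(1,4)$, $V_{ref}=(8,8)$, $Y=0$, and $P=t\,(150,525)$. With $V=(16-4z,6+z)$, equation (5) becomes
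$$z^3-(28-27t)z+48(1-t)=0,\qquad-6<z<4.$$
At $t=0$, the solution $(8,8)$ is voltage-stable. At $t=1$, so is $(16,6)$, because $x=(4,-1)$ spans $\mathcal T$ and $x^THx=25/24$. At $t=1/2$, the cubic has a single real root, since $4\cdot14.5^3<27\cdot24^2$. This root must be the maximizer of $F$ found in the proof of Theorem 1, so it is not voltage-stable.

The demands that admit a voltage-stable solution thus form a set that is neither convex nor closed under proportional load shedding, in contrast with [10]. Following the stable branch from $t=0$ cannot reach the operating point at $t=1$, whereas program (6) returns it.

## V. CONCLUSIONS

For ZIP loads, and for E loads in a sharp range of exponents, a DCmG under current sharing and voltage balancing has at most one voltage-stable equilibrium. A convex program determines whether it exists. For ZIP loads, a fixed local design makes this equilibrium exponentially stable whenever it exists, with no need for Z loads. Less conservative gain bounds, converter saturation, and estimates of the region of attraction are left for future work.
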